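# What Exact Hessians Are Worth in Objective-Function-Free Trust-Region Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective-function-free algorithms of Gratton, Jerad and Toint bring curvature into Adagrad by minimizing a quadratic model in a box whose sides are proportional to the gradient's components. The benefit of using the exact Hessian in this model is determined. On every strictly convex quadratic, the objective gaps are shown to form a log-convex sequence, so that convergence never speeds up. The worst-case speed is at least that of gradient descent with the best fixed diagonal preconditioner allowed by the box, and at most $\pi^2/4$ times that speed. This constant is optimal. The analysis extends to smooth functions near a nondegenerate minimizer, where quadratic convergence may be lost from almost every direction, however wide the box. It is then proved that multiplying the Hessian by any constant larger than one removes the dependence of the rate on the condition number. Lower bounds valid for all Hessian approximations are also given.

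## 1 Introduction

Objective-function-free optimization (OFFO) algorithms minimize a function using only its derivatives. The best-known example is Adagrad [7, 17], which divides each gradient component $g_{i,k}$ by a weight $w_{i,k}$ built from past gradients. Gratton, Jerad and Toint [10] observed that the Adagrad step minimizes a linear model in the box

$$
|s_i|\le |g_{i,k}|/w_{i,k}\qquad(i=1,\dots,n). \tag{1.1}
$$

Their class ASTR1 keeps this box and allows a quadratic model with any bounded Hessian approximation $B_k$. For Adagrad-like weights, they proved that the average squared gradient norm is $\mathcal O(1/k)$. The construction has since been extended to multilevel problems [13], to bound constraints [12] and to stochastic gradients [3].

These results show that curvature can be used safely. They do not say what it gains, since $B_k$ enters the bounds only through an upper estimate of its norm. The experiments of [10, Section 5] make the matter more puzzling: a limited-memory BFGS model did better there than the true Hessian, for reasons that were left open. We therefore ask: *what is the exact Hessian worth inside the box (1.1), and is it the best matrix to put there?*

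As far as we know, this has not been studied. Classical trust-region methods eventually accept the Newton step [6]. Scalar radii tied to the gradient's norm are considered in [8, 22], and the OFFO methods of [11, 14] exploit Hessians through regularization or a Euclidean ball. The box (1.1) differs from all of these because one of its sides collapses whenever one gradient component vanishes.

Our answer involves the optimal diagonal scaling of a matrix. This is a classical subject [9, 2, 16] of renewed algorithmic interest [15, 20]. The closest precedent for the dynamics we find is Akaike's analysis [1] of steepest descent with exact linesearch, which slows down and settles into a cycle of length two. The closest precedent for our matrix inequality is a rescaling theorem of Tselishchev [23], discussed in Section 3.

Our contributions are the following.

1. We identify a symmetry of the box (1.1) (Section 2). It implies that, on strictly convex quadratics, the error reduction factors obtained with exact Hessians are non-decreasing (Section 3).
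2. We determine the worst-case speed for every such quadratic and every weight vector. It equals that of the best admissible diagonal preconditioner up to the factor $\pi^2/4$, and this factor is sharp (Section 3).
3. We show that the same quantity is the worst-case asymptotic rate near any nondegenerate minimizer of a smooth function (Section 4).
4. We prove that an inflated Hessian gives a rate independent of the condition number, and bound from below the cost of every member of the class (Section 5).
5. We work out an example in two variables, in which the slow rate occurs from almost every direction (Section 6).

**Notations.** The $i$-th component of $w_k$ is $w_{i,k}$, and $W=\operatorname{diag}(w)$. Absolute values and inequalities of vectors are componentwise. The Euclidean norm is $\|\cdot\|$. For $M$ positive definite, $\|x\|_M=(x^TMx)^{1/2}$, and the same symbols denote the induced matrix norms. For symmetric matrices, $\langle M,N\rangle=\operatorname{tr}(MN)$, and $M\preceq N$ means that $N-M$ is positive semidefinite. The coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones.

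## 2 A class of second-order minimization methods

We study the problem $\min_{x\in\mathbb R^n}f(x)$ under the following assumptions.

**AS.1:** $f$ is twice continuously differentiable and its Hessian is locally Lipschitz continuous.

**AS.2:** there is a point $x_*$ at which $\nabla f(x_*)=0$ and $A=\nabla^2f(x_*)$ is positive definite.

We normalize so that $x_*=0$ and $f(x_*)=0$, and write $C=A^{-1}$. By *the quadratic case* we mean $f(x)=\frac12x^TAx$. We also use a condition on the weights.

**AS.3:** $0<w_k\le w_{k+1}$ for all $k\ge0$.

This holds for the Adagrad-like weights

$$
w_{i,k}=\theta\Big(\varsigma+\sum_{\ell=0}^k g_{i,\ell}^2\Big)^{\mu},\qquad \theta>0,\quad \varsigma\in(0,1],\quad \mu\in(0,1), \tag{2.1}
$$

and for the running-maximum weights tested in [10].

> **Algorithm 2.1: ASTR1($\beta$)**
>
> **Step 0: Initialization.** Choose $x_0$ and $\beta\ge1$, and set $k=0$.
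>
> **Step 1: Trust region.** Evaluate $g_k=\nabla f(x_k)$ and the weights $w_k$. Set $\Delta_{i,k}=|g_{i,k}|/w_{i,k}$.
>
> **Step 2: Model.** Set $B_k=\beta\nabla^2f(x_k)$.
>
> **Step 3: Step.** Let $s_k$ minimize $g_k^Ts+\frac12s^TB_ks$ subject to $|s|\le\Delta_k$.
>
> **Step 4: Update.** Set $x_{k+1}=x_k+s_k$, replace $k$ by $k+1$ and go to Step 1.

Three comments are in order.

1. An exact minimizer satisfies the Cauchy decrease condition of [10]. If $f$ is bounded below and has bounded Hessians, [10, Theorem 3.2] therefore gives $\sum_k\|g_k\|^2<\infty$ for the weights (2.1). These weights are then bounded.
2. The choice $\beta=1$ is the variant `adagH` of [10], with the subproblem solved exactly.
3. Consider the quadratic case with $\beta=1$. If the $i$-th bound is inactive at iteration $k$, then $g_{i,k+1}=0$, and the $i$-th variable cannot move at iteration $k+1$. A wide box thus tends to produce an alternation between two blocks of variables.

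To describe the iteration in general, define

$$
\mathcal B_w(x)=\{y:\ |y-x|\le W^{-1}|Ax|\},\qquad
\Phi_w(x)=\operatorname*{argmin}_{y\in\mathcal B_w(x)}\|y\|_A ,
$$

and

$$
K_w(x,z)=x^TAz-\sum_{i=1}^n\frac{|(Ax)_i|\,|(Az)_i|}{w_i}. \tag{2.2}
$$

Note that $\Phi_w(tx)=t\Phi_w(x)$ for all real $t$. In the quadratic case, the change of variable $s\mapsto\beta s$ in Step 3 shows that

$$
x_{k+1}=\Psi_{w_k}(x_k),\qquad\text{where}\qquad \Psi_w(x)=x+\beta^{-1}\big(\Phi_{w/\beta}(x)-x\big).
$$

In particular, $\Psi_w=\Phi_w$ when $\beta=1$. Our analysis rests on the fact that $K_w$ is *symmetric* in its two arguments and also determines $\Phi_w$.

**Lemma 2.1.** *Let $y=\Phi_w(x)$. Then*

$$
K_w(x,y)=\|y\|_A^2\qquad\text{and}\qquad K_w(x,z)\le\|y\|_A\|z\|_A\quad\text{for all }z. \tag{2.3}
$$

*If $y\ne0$, equality in the second relation forces $z$ to be a non-negative multiple of $y$. Moreover,*

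$$
y_i-x_i=-\operatorname{sign}\big((Ay)_i\big)\,|(Ax)_i|/w_i\qquad\text{whenever }(Ay)_i\ne0. \tag{2.4}
$$

**Proof.** Minimizing one coordinate at a time gives $K_w(x,z)=\min_{v\in\mathcal B_w(x)}v^TAz$. Hence $K_w(x,z)\le y^TAz$, and the Cauchy–Schwarz inequality yields the second part of (2.3) and its equality case. The optimality condition for $y$ says that $y$ minimizes $v\mapsto v^TAy$ on $\mathcal B_w(x)$. This gives the first part of (2.3), and also (2.4). $\square$

The next lemma transfers results from quadratics to general functions.

**Lemma 2.2.** *Suppose that AS.1 and AS.2 hold, and fix $\beta\ge1$ and $\underline w>0$. The map $\Psi_w(x)$ is continuous in $(x,w)$. It is Lipschitz continuous in $x$, uniformly for $w\ge\underline w\mathbf 1$. There are $\delta_0,c_0>0$ such that*

$$
\|x_{k+1}-\Psi_{w_k}(x_k)\|_A\le c_0\|x_k\|_A^2
\qquad\text{if }\|x_k\|_A\le\delta_0\text{ and }w_k\ge\underline w\mathbf 1. \tag{2.5}
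$$

**Proof.** Let $B=\beta A$ and $\alpha=1/\|B\|$. Let $s$ and $s'$ solve the subproblem of Step 3 with data $(g,B,\Delta)$ and $(g',B',\Delta')$. If $\Pi_\Delta$ is the projection onto $[-\Delta,\Delta]$, first-order optimality gives

$$
s=\Pi_\Delta[s-\alpha(g+Bs)],\qquad s'=\Pi_{\Delta'}[s'-\alpha(g'+B's')].
$$

We have $\|\Pi_\Delta u-\Pi_{\Delta'}u'\|\le\|u-u'\|+\|\Delta-\Delta'\|$ and $\|I-\alpha B\|=1-\alpha\lambda_{\min}(B)$. Subtracting the two equations and using $\|s'\|\le\|\Delta'\|$, we obtain

$$
\lambda_{\min}(B)\|s-s'\|\le\|g-g'\|+\|B-B'\|\,\|\Delta'\|+\|B\|\,\|\Delta-\Delta'\|.
$$

Taking $B'=B$ proves the statements on $\Psi_w$. For (2.5), take $g=Ax_k$, $\Delta=W_k^{-1}|Ax_k|$ and $(g',B',\Delta')=(g_k,B_k,\Delta_k)$. By AS.1, each term on the right is then $\mathcal O(\|x_k\|^2)$. $\square$

## 3 The exact-Hessian variant on quadratic functions

We now take $\beta=1$ and define

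$$
r_k=\frac{\|x_{k+1}\|_A}{\|x_k\|_A},\qquad \rho(w)=\max_{\|x\|_A=1}\|\Phi_w(x)\|_A,
$$

with $r_k=0$ if $x_k=0$. The function $\rho$ is continuous and non-decreasing in $w$. By definition it describes a single worst iteration, and one might expect later iterations to make up for a bad one. They never do.

**Theorem 3.1.** *Consider ASTR1(1) in the quadratic case, and suppose that AS.3 holds. Then*

$$
f(x_{k+1})^2\le f(x_k)\,f(x_{k+2})\qquad(k\ge0), \tag{3.1}
$$

*that is, $r_0\le r_1\le r_2\le\cdots$. Thus either $x_1$ is the minimizer, or $r_0>0$ and $f(x_k)\ge r_0^{2k}f(x_0)$ for all $k$. If $w_k=w$ for all $k$, then*

$$
\max_{x_0\ne0}\frac{\|x_k\|_A}{\|x_0\|_A}=\rho(w)^k\qquad(k\ge1). \tag{3.2}
$$

**Proof.** By (2.3), the symmetry of (2.2), AS.3 and (2.3) again,

$$
\|x_{k+1}\|_A^2=K_{w_k}(x_k,x_{k+1})=K_{w_k}(x_{k+1},x_k)\le K_{w_{k+1}}(x_{k+1},x_k)\le\|x_{k+2}\|_A\|x_k\|_A .
$$

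This is (3.1). With constant weights, $r_0\le r_k\le\rho(w)$ for all $k$. Choosing $x_0$ with $r_0=\rho(w)$ gives (3.2). $\square$

We wish to compare $\rho(w)$ with

$$
\sigma(w)=\min_{D\in\mathcal D(w)}\|I-DA\|_A,\qquad
\mathcal D(w)=\{\operatorname{diag}(d):\ |d_i|\le1/w_i\text{ for all }i\}.
$$

This is the worst-case factor of the best iteration $x_{k+1}=x_k-Dg_k$ that has a fixed diagonal $D$ and respects the box. Observe that

$$
\|I-DA\|_A\le r\iff(1-r)C\preceq D\preceq(1+r)C. \tag{3.3}
$$

We also set

$$
\kappa_*=\min\{\kappa:\ C\preceq D\preceq\kappa C\text{ for some diagonal }D\},\qquad
\lambda(w)=\lambda_{\min}(W^{-1}A).
$$

Thus $\kappa_*$ is the condition number of $A$ after optimal diagonal scaling. The number $\lambda(w)$ measures the width of the box, and is the largest $\lambda$ such that $\lambda C\preceq W^{-1}$.

The comparison requires a lemma. Its proof uses Gaussian signs in the manner of Rietz's proof of Grothendieck's inequality [21]; see also [19].

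**Lemma 3.2.** *Let $a,b\ge0$, and suppose that*

$$
a\|p\|_C^2\le b\|q\|_C^2+\sum_{i=1}^n\frac{|p_i^2-q_i^2|}{w_i}\qquad\text{for all }p,q\in\mathbb R^n. \tag{3.4}
$$

*Then there is a diagonal matrix $D$ such that $0\preceq D\preceq W^{-1}$ and $\frac{4}{\pi^2}aC\preceq D\preceq bC$.*

**Proof.** Let $P,Q\succeq0$ and $t_i=\max[P_{ii}-Q_{ii},0]$. We first show that

$$
\frac{4a}{\pi^2}\langle C,P\rangle\le b\langle C,Q\rangle+\sum_{i=1}^n\frac{t_i}{w_i}. \tag{3.5}
$$

Let $z$ and $q$ be independent centred Gaussian vectors with covariances $P$ and $Q$, and set $m_i=(q_i^2+t_i)^{1/2}$. Jensen's inequality, applied to $|q_i|$, gives

$$
\mathbb E[m_i]\ge\Big(\frac2\pi Q_{ii}+t_i\Big)^{1/2}\ge\Big(\frac2\pi P_{ii}\Big)^{1/2}.
$$

We may therefore choose random signs $\varepsilon_i\in\{-1,1\}$, independent of $(z,q)$, such that $\mathbb E[\varepsilon_i]\,\mathbb E[m_i]=(2P_{ii}/\pi)^{1/2}$. Define

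$$
p_i=\varepsilon_i\,m_i\operatorname{sign}(z_i),
$$

with $\operatorname{sign}(0)=1$. Then $p_i^2-q_i^2=t_i$. If $P_{ii}>0$, we have $\mathbb E[z_j\mid z_i]=P_{ij}z_i/P_{ii}$, and so

$$
\mathbb E[p_iz_j]=\Big(\frac{2P_{ii}}\pi\Big)^{1/2}\frac{P_{ij}}{P_{ii}}\,\mathbb E|z_i|=\frac2\pi P_{ij}.
$$

If $P_{ii}=0$, both $\mathbb E[p_iz_j]$ and $P_{ij}$ vanish. Consequently,

$$
0\le\mathbb E\Big\|p-\frac2\pi z\Big\|_C^2=\mathbb E\|p\|_C^2-\frac4{\pi^2}\langle C,P\rangle .
$$

Taking expectations in (3.4) now proves (3.5).

Next consider

$$
G(D;P,Q)=\Big\langle\frac{4a}{\pi^2}C-D,\,P\Big\rangle+\langle D-bC,\,Q\rangle,
$$

for diagonal $D$ with $0\preceq D\preceq W^{-1}$, and for $P,Q\succeq0$ with $\operatorname{tr}(P+Q)=1$. Both domains are convex and compact, and $G$ is affine on each. The minimum of $\langle D,Q-P\rangle$ over $D$ is $-\sum_it_i/w_i$. Hence (3.5) says that $\min_DG\le0$ for every $(P,Q)$.

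By the minimax theorem, a single $D$ satisfies $G\le0$ for all $(P,Q)$. Taking $Q=0$, and then $P=0$, gives the two required inequalities. $\square$

We can now state the main result.

**Theorem 3.3.** *For every $n$, every positive definite $A$ and every $w>0$,*

$$
1-\sigma(w)\ \le\ 1-\rho(w)\ \le\ \frac{\pi^2}{4}\,\big(1-\sigma(w)\big), \tag{3.6}
$$

*and*

$$
\max\Big[\frac12+\frac{2\kappa_*}{\pi^2},\ \frac1{\lambda(w)}\Big]\ \le\ \frac1{1-\rho(w)}\ \le\ \frac{\kappa_*+1}2+\frac1{\lambda(w)}. \tag{3.7}
$$

**Proof.** We omit the argument $w$. Since $x-DAx\in\mathcal B_w(x)$ for every $D\in\mathcal D(w)$, we have $\rho\le\sigma$.

Choose a diagonal $D_*$ with $\frac2{\kappa_*+1}C\preceq D_*\preceq\frac{2\kappa_*}{\kappa_*+1}C$. Let $M$ be the right-hand side of (3.7), and let $D=(D_*^{-1}+W)^{-1}$. Then $D\in\mathcal D(w)$, and

$$
D^{-1}\preceq MA,\qquad D\preceq D_*\preceq(2-1/M)\,C.
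$$

By (3.3), $\sigma\le1-1/M$. This proves the upper bound in (3.7) and shows that $\rho<1$.

For the other direction, let $p,q\in\mathbb R^n$, and apply (2.3) with $x=C(p+q)$ and $z=C(p-q)$. We obtain

$$
\|p\|_C^2-\|q\|_C^2-\sum_{i=1}^n\frac{|p_i^2-q_i^2|}{w_i}
\le\rho\,\|p+q\|_C\|p-q\|_C\le\rho\big(\|p\|_C^2+\|q\|_C^2\big).
$$

This is (3.4) with $a=1-\rho$ and $b=1+\rho$. The choice $q=0$ gives $1-\rho\le\lambda$. Lemma 3.2 provides $D\in\mathcal D(w)$ such that

$$
\frac4{\pi^2}(1-\rho)\,C\preceq D\preceq(1+\rho)\,C .
$$

By (3.3), $\sigma\le1-\frac4{\pi^2}(1-\rho)$, which completes (3.6). The same matrix shows that $\kappa_*\le\frac{\pi^2}4\cdot\frac{1+\rho}{1-\rho}$, which is the remaining bound in (3.7). $\square$

We add some remarks.

1. With constant weights, the worst-case number of iterations needed to halve $f$ is of order $\kappa_*+1/\lambda(w)$. This holds for each matrix $A$, with absolute constants. Widening the box does not remove the term $\kappa_*$. By contrast, the ball $\|s\|\le\|g_k\|/w$ contains the Newton step as soon as $w\le\lambda_{\min}(A)$.

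2. The matrix $D$ attaining $\sigma(w)$ is positive definite, and $-Dg_k$ minimizes the model with $B_k=D^{-1}$. Thus (3.6) compares two members of the class of [10]. One uses the full Hessian and the other a constant diagonal matrix.

3. If the extreme eigenvalues of $W^{-1}A$ sum to at most 2, the choice $D=W^{-1}$ gives $\rho=\sigma=1-\lambda$. For such weights, the exact Hessian has the same worst-case factor as $B_k=0$.

4. Taking $x=Ce_i$ and $z=\pm Ce_j$ in (2.3) gives, for all $w$,
$$
\rho(w)\ge\max_{i\ne j}\frac{|C_{ij}|}{\sqrt{C_{ii}C_{jj}}}. \tag{3.8}
$$

5. In the limit $w\to0$, Lemma 3.2 bounds $\kappa_*$ by $\frac{\pi^2}4\max_S\|S\|_C^2$, where $S$ ranges over diagonal sign matrices. The comparison of these two quantities goes back to [2, 16]. With a larger constant, this limiting case follows from [23, Theorem 2.2], whose author also notes that Gaussian variables improve his constant. Lemma 3.2 additionally enforces the constraint $D\preceq W^{-1}$, which is needed for (3.6).

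The third remark shows that the first inequality in (3.6) can be an equality. Can the constant in the second be lowered?

**Theorem 3.4.** *For every $\eta>0$ there are $n$, $A$ and $w$ such that*

$$
1-\rho(w)\ge\Big(\frac{\pi^2}4-\eta\Big)\big(1-\sigma(w)\big).
$$

**Proof.** We use two independent copies of the standard extremal example for the little Grothendieck inequality [19].

Fix $\gamma>\sqrt{2/\pi}$. If $\xi$ is uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$, then $\mathbb E|\xi^Ta|=\gamma_m\|a\|$, where $\gamma_m\to\sqrt{2/\pi}$. Choose $m$ with $\gamma_m<\gamma$. The functions $a\mapsto|\xi^Ta|$ are $\sqrt m$-Lipschitz. The law of large numbers on a finite net of unit vectors $a$ therefore yields a finite list $X$ of points of the sphere such that

$$
\operatorname*{average}_{\xi\in X}|\xi^Ta|\le\gamma\|a\|\qquad\text{for all }a\in\mathbb R^m .
$$

Replace each point of $X$ by all its images under signed permutations of the coordinates, counted with multiplicity. This preserves the bound, and makes the averages of $\xi$ and $\xi\xi^T$ equal to $0$ and $I$.

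Let $n=|X|^2$ and index the coordinates by pairs $(\xi,\zeta)\in X\times X$. Let $U,V\in\mathbb R^{n\times m}$ have rows $\xi^T/\sqrt n$ and $\zeta^T/\sqrt n$. Then $U^TU=V^TV=I$ and $U^TV=0$, and the matrices $UU^T$ and $VV^T$ have the same diagonal. For every diagonal sign matrix $S$,

$$
|a^TU^TSVb|\le\frac1n\sum_{\xi,\zeta\in X}|\xi^Ta|\,|\zeta^Tb|\le\gamma^2\|a\|\,\|b\|. \tag{3.9}
$$

For $t>1$, define $A=C^{-1}$ by

$$
C=t\,UU^T+t^{-1}VV^T+(I-UU^T-VV^T).
$$

We first bound $\sigma=\sigma(w)$. If $D$ attains it, (3.3) gives

$$
(1-\sigma)\,tm\le\operatorname{tr}(U^TDU)=\operatorname{tr}(V^TDV)\le(1+\sigma)\,m/t .
$$

Hence, for every $w$,

$$
1-\sigma(w)\le\frac2{t^2+1}. \tag{3.10}
$$

We next bound $\rho$. The matrices $t^{-1/2}C^{1/2}$ and $t^{-1/2}C^{-1/2}$ have norm one, and lie within $t^{-1/2}$ of $UU^T$ and $VV^T$ respectively. With (3.9), this gives $\|C^{1/2}SC^{-1/2}\|\le t(\gamma^2+2t^{-1/2})$. Therefore

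$$
\|p\|_C^2\le\chi\|q\|_C^2\quad\text{whenever }|p|=|q|,\qquad\text{where }\chi=t^2(\gamma^2+2t^{-1/2})^2. \tag{3.11}
$$

The matrix $C$ is not diagonal, because $\operatorname{tr}(U^TCU)\ne\operatorname{tr}(V^TCV)$. So $\rho(w)>0$ by (3.8). By Lemma 2.1, there are then vectors $g,h$ with $\|g\|_C=\|h\|_C=1$ and

$$
\rho(w)=g^TCh-\sum_{i=1}^n|g_ih_i|/w_i .
$$

In particular, $\rho(w)\le g^TCh$ and $\sum_i|g_ih_i|\le\max_iw_i$.

As $w\to0$, every limit point of $(g,h)$ thus consists of two vectors with disjoint supports. For such a pair $|g+h|=|g-h|$, and (3.11) gives $1+g^TCh\le\chi(1-g^TCh)$. It follows that $\liminf_{w\to0}(1-\rho(w))\ge2/(\chi+1)$. Together with (3.10),

$$
\liminf_{w\to0}\frac{1-\rho(w)}{1-\sigma(w)}\ge\frac{t^2+1}{\chi+1}.
$$

The right-hand side tends to $\gamma^{-4}$ as $t\to\infty$, and $\gamma^{-4}$ can be made arbitrarily close to $\pi^2/4$. $\square$

## 4 The exact-Hessian variant on general functions

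Near a nondegenerate minimizer, the monotonicity of $r_k$ persists up to a summable error. A single slow iteration close to the solution therefore rules out superlinear convergence for the rest of the run.

**Theorem 4.1.** *Suppose that AS.1–AS.3 hold and that all weights of ASTR1(1) lie in $[\underline w,\overline w]\subset(0,\infty)$. There are $\delta,c_1>0$, depending only on $f$, $\underline w$ and $\overline w$, with the following property. If $\|x_k\|_A\le\delta$ for some $k$, then $x_j\to0$, the limits $w_\infty=\lim w_j$ and $r_\infty=\lim r_j$ exist, and*

$$
r_k^2-c_1\|x_k\|_A\le r_\infty^2\le\rho(w_\infty)^2. \tag{4.1}
$$

*If $r_\infty>0$ and $(u,v)$ is a limit point of $(x_j/\|x_j\|_A,\ x_{j+1}/\|x_{j+1}\|_A)$, there is a single $D\in\mathcal D(w_\infty)$ such that*

$$
\Phi_{w_\infty}(u)=(I-DA)u=r_\infty v,\qquad \Phi_{w_\infty}(v)=(I-DA)v=r_\infty u. \tag{4.2}
$$

**Proof.** The weights converge because they are monotone and bounded. Choose $\delta\le\delta_0$ such that $\bar\rho=\rho(\overline w\mathbf 1)+c_0\delta<1$. By (2.5) and induction,

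$$
\|x_{j+1}\|_A\le\big(\rho(w_j)+c_0\|x_j\|_A\big)\|x_j\|_A\le\bar\rho\,\|x_j\|_A\qquad(j\ge k). \tag{4.3}
$$

Fix $j\ge k$, and let $y=\Phi_{w_j}(x_j)$ and $z=\Phi_{w_{j+1}}(y)$. Theorem 3.1 gives $\|y\|_A^2\le\|x_j\|_A\|z\|_A$. By Lemma 2.2, both $x_{j+1}-y$ and $x_{j+2}-z$ are $\mathcal O(\|x_j\|_A^2)$. Hence

$$
r_j^2\le r_jr_{j+1}+c_2\|x_j\|_A
$$

for a constant $c_2$. This inequality is trivial if $x_{j+1}=0$. Since $2r_jr_{j+1}\le r_j^2+r_{j+1}^2$, we obtain $r_j^2\le r_{j+1}^2+2c_2\|x_j\|_A$.

The bounded sequence $r_j^2-2c_2\sum_{\ell\ge j}\|x_\ell\|_A$ is therefore non-decreasing, and so $r_j$ converges. Both bounds in (4.1) now follow from (4.3), with $c_1=2c_2/(1-\bar\rho)$.

Suppose that $r=r_\infty>0$, and write $w=w_\infty$. Passing to the limit in (2.5) gives $\Phi_w(u)=rv$ and $\|\Phi_w(v)\|_A=r$. Then

$$
K_w(v,u)=K_w(u,v)=r=\|\Phi_w(v)\|_A\|u\|_A,
$$

and the equality case of Lemma 2.1 yields $\Phi_w(v)=ru$.

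Let $g=Au$ and $h=Av$. Set $d_i=(u_i-rv_i)/g_i$ if $g_i\ne0$, set $d_i=(v_i-ru_i)/h_i$ if $h_i\ne0$, and set $d_i=0$ if both vanish. When $g_ih_i\ne0$, the first two formulae agree, because (2.4) shows that each equals $\operatorname{sign}(g_ih_i)/w_i$. The box constraints give $|d_i|\le1/w_i$, and they force a zero step component wherever the gradient component is zero. Thus $D=\operatorname{diag}(d)$ satisfies (4.2). $\square$

Every slow limit cycle of the method is thus an orbit of a diagonally scaled gradient iteration. For the weights (2.1), the worst such rate is observed, to any accuracy, on an open set.

**Corollary 4.2.** *Suppose that AS.1 and AS.2 hold, that ASTR1(1) uses (2.1), and let $w_*=\theta\varsigma^\mu\mathbf 1$. For every $\eta>0$ there are a neighbourhood $\mathcal U$ of the origin and a non-empty open cone $\mathcal C$ such that*

*(i) if $x_0\in\mathcal U$, then $x_k\to0$, $w_k=w_*+\mathcal O(\|x_0\|^2)$ uniformly in $k$, and $r_\infty\le\rho(w_*)+\eta$;*

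*(ii) if $x_0\in\mathcal U\cap\mathcal C$, then $r_\infty\ge\rho(w_*)-\eta$.*

**Proof.** Take $\underline w=\theta\varsigma^\mu$ and $\overline w=2\underline w$. The estimate (4.3) at index $j$ involves only $w_j$. As long as it holds, the sum of the squared gradient norms is $\mathcal O(\|x_0\|^2)$. For small $x_0$, induction therefore keeps all weights in $[\underline w,\overline w]$ and gives the stated estimate for $w_k$. Statement (i) follows from Theorem 4.1 and the continuity of $\rho$.

By Lemma 2.2, $r_0-\|\Phi_{w_*}(x_0)\|_A/\|x_0\|_A$ tends to zero with $x_0$. Statement (ii) then follows from (4.1) with $k=0$ and

$$
\mathcal C=\{x\ne0:\ \|\Phi_{w_*}(x)\|_A>(\rho(w_*)-\eta/2)\|x\|_A\}.\qquad\square
$$

In view of (3.8), no choice of $\theta$, $\varsigma$ and $\mu$ makes ASTR1(1) locally superlinearly convergent unless $A$ is diagonal.

## 5 A variant with inflated Hessians

The exact Hessian is slow because it annihilates gradient components, which closes the corresponding sides of the next box. When $\beta>1$, the new gradient retains a fraction of the old one. We show that this suffices to eliminate $\kappa_*$.

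The following elementary lemma expresses the idea that each gradient component can make only one large jump without producing progress.

**Lemma 5.1.** *Let $u_0,\dots,u_m$ be real numbers, $m\ge1$. Set $d_j=u_{j+1}-u_j$ and $E=\sum_{j=0}^{m-1}|u_j||d_j|$. There is an index $j_*\in\{0,\dots,m-1\}$ such that*

$$
\sum_{j\ne j_*}d_j^2\le6E.
$$

**Proof.** Summing the identity $d_j^2=u_{j+1}^2-u_j^2-2u_jd_j$ gives, for $0\le\ell\le m$,

$$
\sum_{j<\ell}d_j^2\le u_\ell^2+2\sum_{j<\ell}|u_j||d_j|. \tag{5.1}
$$

If $|u_m|\le2\sqrt E$, any $j_*$ will do. Otherwise, let $t$ be the first index with $|u_t|>2\sqrt E$.

If $|u_j|>\sqrt E$ for $t\le j\le\ell<m$, then $\sum_{j=t}^\ell|d_j|\le\sqrt E$, and hence $|u_{\ell+1}|>\sqrt E$. By induction, $|d_j|\le\sqrt E<|u_j|$ for $t\le j<m$. Therefore

$$
\sum_{j\ge t}d_j^2\le\sum_{j\ge t}|u_j||d_j|.
$$

This suffices if $t=0$. If $t\ge1$, take $j_*=t-1$ and add (5.1) with $\ell=t-1$, using $u_{t-1}^2\le4E$. $\square$

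**Theorem 5.2.** *Consider ASTR1($\beta$) with $\beta>1$ in the quadratic case, and suppose that $0<w_k\le w$ for all $k$. Let $\lambda=\lambda(w)$ and $\psi=(1-1/\beta)^{4n}$. Then, for every $x_0$ and every $k$,*

$$
f(x_{k+2n})\le\Big(1+\frac n\beta\cdot\frac{\psi\lambda}{\psi\lambda+3}\Big)^{-1}f(x_k). \tag{5.2}
$$

*In particular, if $\beta=8n$, the objective is halved within $2n\lceil8+48/\lambda\rceil$ iterations.*

*For general $f$ satisfying AS.1 and AS.2, and weights that are also bounded away from zero, (5.2) holds near the origin with an additional term $\mathcal O(\|x_k\|^3)$.*

**Proof.** We may assume that $k=0$. Let $h_j=g_j+\beta As_j$ be the gradient of the model at $s_j$. Then

$$
g_{j+1}=(1-1/\beta)\,g_j+h_j/\beta. \tag{5.3}
$$

Optimality of $s_j$ gives $h_j^Ts_j=-\sum_i|h_{i,j}|\Delta_{i,j}$. Since $s_j^TAs_j=\beta^{-2}\|h_j-g_j\|_C^2$,

$$
f(x_j)-f(x_{j+1})=-h_j^Ts_j+\big(\beta-\tfrac12\big)s_j^TAs_j
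\ge\sum_{i=1}^n\frac{|g_{i,j}||h_{i,j}|}{w_i}+\frac1{2\beta}\|h_j-g_j\|_C^2. \tag{5.4}
$$

Fix $i$ and apply Lemma 5.1 with $m=2n$ and $u_j=(1-1/\beta)^{-j}g_{i,j}$. By (5.3), $d_j=\beta^{-1}(1-1/\beta)^{-j-1}h_{i,j}$. Thus

$$
d_j^2\ge\frac{h_{i,j}^2}{\beta^2},\qquad |u_j||d_j|\le\frac{|g_{i,j}||h_{i,j}|}{\beta\psi}.
$$

Hence there is an index $j_i$ such that

$$
\sum_{j=0}^{2n-1}|g_{i,j}||h_{i,j}|\ge\frac{\psi}{6\beta}\sum_{j\ne j_i}h_{i,j}^2. \tag{5.5}
$$

The set $\mathcal R=\{0,\dots,2n-1\}\setminus\{j_1,\dots,j_n\}$ has at least $n$ elements. Summing (5.4), and using (5.5) and $W^{-1}\succeq\lambda C$, we find that

$$
f(x_0)-f(x_{2n})\ge\frac1{2\beta}\sum_{j\in\mathcal R}\Big[\frac{\psi\lambda}3\|h_j\|_C^2+\|h_j-g_j\|_C^2\Big].
$$

For $a>0$, the minimum of $a\|h\|_C^2+\|h-g\|_C^2$ over $h$ is $\frac a{1+a}\|g\|_C^2$. Moreover, $\|g_j\|_C^2=2f(x_j)\ge2f(x_{2n})$. Therefore

$$
f(x_0)-f(x_{2n})\ge\frac n\beta\cdot\frac{\psi\lambda}{\psi\lambda+3}\,f(x_{2n}),
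$$

which is (5.2).

If $\beta=8n$, Bernoulli's inequality gives $\psi\ge\frac12$. The factor in (5.2) is then at most $(1+1/N)^{-1}$ with $N=8+48/\lambda$, and $(1+1/N)^{\lceil N\rceil}\ge2$.

For general $f$, apply Lemma 2.2 to $2n$ successive iterations. The point $x_{k+2n}$ lies within $\mathcal O(\|x_k\|^2)$ of the point obtained from $x_k$ in the quadratic case with the same weights. The last claim follows from $f(x)=\frac12\|x\|_A^2+\mathcal O(\|x\|^3)$. $\square$

Two comments complete this result.

1. For every $\beta>1$, the bound (5.2) involves neither $\kappa_*$ nor the largest eigenvalue of $A$. By (3.7), no such bound exists for $\beta=1$.
2. For the weights (2.1), the induction used in Corollary 4.2 can be run in blocks of $2n$ iterations. It shows that one may take $w=2\theta\varsigma^\mu\mathbf 1$ when $x_0$ is close enough to the minimizer. Under the assumptions of [10], the global $\mathcal O(1/k)$ bound is retained, with a larger constant.

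Could a better Hessian approximation also remove $n$ or $\lambda$? Neither is possible.

**Theorem 5.3.** *Let $n$, $w>0$ and $\lambda>0$ be given. There are a strictly convex quadratic with $\lambda(w)=\lambda$ and a point $x_0$, which may be taken arbitrarily close to the origin, with the following property. Every sequence satisfying $|x_{k+1}-x_k|\le W^{-1}|g_k|$ needs at least $\max[n,1/(4\lambda)]$ iterations to halve $f$.*

**Proof.** A variable cannot move while its gradient component is zero. Every such sequence is thus zero-respecting in the sense of [5], with respect to gradients alone, whatever second-order information it uses. We can therefore use a tridiagonal example in the manner of [18]. Let

$$
f(x)=\frac12x_n^2+\frac n2\sum_{i=1}^{n-1}(x_i-x_{i+1})^2,
$$

where subscripts denote components, and let $x_{i,0}=1+(n-i)/n$. Then $g_0=e_1$ and $f(x_0)<1$. By induction, $x_k-x_0$ is supported on the first $k$ coordinates and $g_k$ on the first $k+1$. For $k<n$ the last variable is still equal to one, and so $f(x_k)\ge\frac12>\frac12f(x_0)$. The argument is unaffected by rescaling $x_0$, or by rescaling $f$ so that $\lambda(w)=\lambda$.

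If $1/(4\lambda)>n$, take $A=\lambda W$ and any $x_0\ne0$ instead. Then $|x_{k+1}|\ge(1-\lambda)|x_k|$, so that $f(x_k)\ge(1-2k\lambda)f(x_0)$. This exceeds $\frac12f(x_0)$ for $k<1/(4\lambda)$. $\square$

The table collects our bounds for quadratics with constant weights, in the worst case over starting points.

| Model Hessian | Iterations to halve $f$ | Valid for |
|---|---|---|
| best constant diagonal matrix | $\Theta(\kappa_*+1/\lambda)$ | every $A$ |
| $A$ | $\Theta(\kappa_*+1/\lambda)$ | every $A$ |
| $8nA$ | $\mathcal O(n+n/\lambda)$ | every $A$ |
| arbitrary, with arbitrary steps in the box | $\Omega(n+1/\lambda)$ | some $A$ |

When $\lambda\ge1$, the choice $B_k=8nA$ is thus minimax optimal in the whole class, up to an absolute constant. In fixed dimension it also has the optimal order in $\lambda$.

## 6 An illustration in two variables

All figures in this section come from closed formulae. Let $0<c<1$ and

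$$
A=\frac1{1-c}\begin{pmatrix}1&c\\c&1\end{pmatrix}, \tag{6.1}
$$

whose eigenvalues are $1$ and $L=(1+c)/(1-c)$. If $w\le\mathbf 1$, the bound (3.8) and the choice $D=(1-c)I$ show that $\rho(w)=\sigma(w)=c$.

Consider first the quadratic case with $x_0$ proportional to $(1,-c)^T$, so that $g_0$ is proportional to $e_1$. Suppose that the weights satisfy AS.3 and do not exceed one. For small $x_0$, this is true of the parameters $\theta=1$, $\varsigma=1/100$, $\mu=1/2$ used in [10].

For $\beta=1$, only the first variable can move initially, and $r_0=c$. Theorem 3.1 then gives $f(x_k)=c^{2k}f(x_0)$ for all $k$.

For $\beta=2$, rescale so that $g_0=e_1$. The first step gives

$$
g_1=\frac12\begin{pmatrix}1\\-c\end{pmatrix},\qquad
x_1=\frac1{2(1+c)}\begin{pmatrix}1+c^2\\-2c\end{pmatrix},\qquad
f(x_1)=\frac{1+3c^2}4f(x_0).
$$

Since $|x_1|/2\le|g_1|$, the unconstrained model minimizer $-x_1/2$ lies in the box. The same holds at every later iteration, so $x_{k+1}=x_k/2$ for $k\ge1$. The numbers of iterations needed to divide $f$ by $10^6$ are as follows.

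| $c$ | 0.9 | 0.99 | 0.999 | 0.9999 |
|---|---|---|---|---|
| $B_k=A$ | 66 | 688 | 6905 | 69075 |
| $B_k=2A$ | 11 | 11 | 11 | 11 |

The example also bears on global complexity. For $\beta=1$ and this starting point, $r_0\ge c$ holds for all weights. Under AS.3 we therefore have $\|g_k\|^2\ge2f(x_k)\ge2c^{2k}f(x_0)$. Given $N\ge1$, the choice $c=2N/(2N+1)$ makes $L=4N+1$ and $c^{2N}\ge1/e$, so that

$$
\min_{k\le N}\|g_k\|^2\ge\frac{2\,L\,f(x_0)}{e\,(4N+1)}.
$$

Multiplying $f$ by a constant gives the same inequality for any prescribed $L$. The order $1/N$, shown in [10, Theorem 3.3] to be essentially sharp for $B_k=0$, is thus attained at each horizon with exact Hessians on a convex quadratic in two variables.

On a quadratic, the cone of slow starting points may be narrow. A cubic term can steer almost every direction into it.

**Theorem 6.1.** *Let $A$ be given by (6.1) and suppose that, near the origin,*

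$$
f(x)=\frac12\|z\|^2+\frac13\big(z_1^3-3z_1z_2^2\big),\qquad z=A^{1/2}x .
$$

*Let ASTR1(1) use the weights (2.1) with any $\theta\varsigma^\mu<1$. For almost every direction $d$ there is $\delta(d)>0$ such that $r_\infty=c$ whenever $x_0=td$ and $0<t<\delta(d)$.*

**Proof.** Identify $z$ with a complex number. In this variable, the gradient is $z+\bar z^2$ and the Hessian is the map $\zeta\mapsto\zeta+2\bar z\bar\zeta$. Newton's iteration is therefore $z\mapsto\bar z^2+\mathcal O(|z|^3)$. To leading order, it multiplies the argument of $z$ by $-2$.

Let $w_*=\theta\varsigma^\mu\mathbf 1$ and define

$$
\mathcal N=\{x:\ w_{i,*}|x_i|<|(Ax)_i|\text{ for }i=1,2\},\qquad
\mathcal S=\{x:\ w_{i,*}|x_i|>|(Ax)_i|\text{ for some }i\}.
$$

These open cones cover all but finitely many directions, and $\mathcal S$ contains $(1,-c)^T$. For almost every angle, the orbit of $\varphi\mapsto-2\varphi\pmod{2\pi}$ is dense, by Borel's normal number theorem in base 4. Apart from countably many angles, it also avoids the exceptional directions.

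Fix a direction $d$ with both properties. Let $d_0,d_1,\dots$ be the corresponding directions in the variable $x$, normalized by $\|d_k\|_A=1$, and let $N$ be the first index with $d_N\in\mathcal S$.

Now let $t\to0$. By Corollary 4.2, the iterates tend to zero and the weights tend to $w_*$, uniformly in $k$. We claim that $x_k/\|x_k\|_A\to d_k$ for $k\le N$. If this holds for some $k<N$, then $d_k\in\mathcal N$. The Newton step $-x_k+\mathcal O(\|x_k\|^2)$ thus lies in the box for small $t$ and is taken, which proves the claim for $k+1$.

By Lemma 2.2, $r_N\to\|\Phi_{w_*}(d_N)\|_A$. This limit is positive because $d_N\in\mathcal S$ means that $0\notin\mathcal B_{w_*}(d_N)$. Hence (4.1) gives $r_\infty>0$ for small $t$.

It remains to identify $r_\infty$. For small $t$ we have $w_\infty\le\mathbf 1$, and so $r_\infty\le\rho(w_\infty)=c$. Take $u$, $v$ and $D$ as in (4.2). Then $K_{w_\infty}(u,v)=r_\infty>0$, whereas

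$$
K_{w_\infty}(u,\pm u)\le1-\|Au\|^2\le0 .
$$

So $u+v$ and $u-v$ are nonzero, and they are eigenvectors of $DA$ with eigenvalues $1-r_\infty$ and $1+r_\infty$. The diagonal entries $a_1,a_2$ of $DA$ therefore satisfy $a_1+a_2=2$, and

$$
1-r_\infty^2=\det(DA)=a_1a_2(1-c^2)\le1-c^2 .
$$

Hence $r_\infty\ge c$. $\square$

On this function, a Euclidean trust region of radius $\|g_k\|/w$, with any fixed $w<1$, gives quadratic convergence from every point near the origin.

## 7 Conclusions

We have determined what the exact Hessian achieves in the componentwise trust region of [10], when the model is minimized exactly and the weights do not decrease. On strictly convex quadratics the method never accelerates. *Its worst-case speed is that of the best admissible diagonal preconditioner, up to the sharp factor $\pi^2/4$.* The same rate governs its behaviour near nondegenerate minimizers of smooth functions. *Overestimating the Hessian can be arbitrarily faster*, and is minimax optimal in the class when the box is wide.

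Two questions remain open. When $n$ is large and $\lambda$ is small, our upper bound $\mathcal O(n/\lambda)$ does not meet the lower bound $\Omega(n+1/\lambda)$. Also, the experiments of [10] use a truncated subproblem solver and start far from the solution. Our results supply a mechanism by which an approximate Hessian can outperform the exact one, but we have not shown that this mechanism explains those experiments.
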